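# An elementary derivation of the overlaps between eigenvectors of correlated random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the formulas of Bun, Bouchaud and Potters for the overlaps between the eigenvectors of two independent noisy copies of a matrix $C$, with Wishart or GOE noise. A sign symmetry reduces the problem to the diagonal of the resolvent, a Schur complement gives that diagonal, and two linear equations remove $C$ from the answer. No local law and no result on eigenvectors is assumed. The proof allows any convergent population spectrum and unequal noise levels, and it corrects a misprint in each formula. We also prove that the overlaps self-average over slices of any width $\eta\gg1/N$.

## I. Introduction

The principal components of a data set and the eigenstates of a disordered Hamiltonian are both eigenvectors of a matrix corrupted by noise. In high dimension they can be far from those of the noiseless matrix, and Random Matrix Theory is the natural tool to say how far (see [2] for a review).

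The overlaps between a noisy matrix $S$ and the pure matrix $C$ are known for sample covariance matrices [3], for additive Gaussian noise [4, 5] and for more general invariant noise [6]. A short proof of the associated shrinkage formula is given in [7], and further developments can be found in [8, 9]. Bun, Bouchaud and Potters [1] compared instead *two* independent noisy copies $S$ and $\tilde S$. They found that the overlaps are explicit functions of the two observed spectra, in which $C$ does not appear.

Their derivation has three stages. It imports a deterministic equivalent for the whole resolvent, citing in particular the anisotropic local law [10]. It then computes the limit $\psi(z,\tilde z)$ of the normalized trace of a product of two resolvents. Finally it extracts a real part from the boundary values of $\psi$, a calculation that fills two appendices. Later extensions also pass through $\psi$ or its analogue. They cover spiked matrices [11], intersecting samples, by two-resolvent local laws [12], and non-Hermitian matrices, by replicas [13].

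Here we never compute $\psi$. We start from the convolution formula that was proposed in [1], under an "ergodic hypothesis", as an interpretation of the result. For Gaussian noise an exact symmetry takes the place of that hypothesis. Only diagonal resolvent entries are then needed, and we obtain them by the classical removal of one row (see e.g. [14]). These two tools are standard. The remaining step, which we have not seen elsewhere, replaces the boundary-value calculation: the convolution is one of the unknowns of a real $2\times2$ linear system whose coefficients are observable.

Section II contains the whole proof, with the limits taken in the same order as in [1]. Section III treats self-overlaps and correlated noises. The Appendix proves the self-averaging over narrow slices that is asserted in [1], and the main text does not depend on it.

## II. Theoretical results

### A. Setting and formulas

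Let $C$ be a deterministic real symmetric $N\times N$ matrix with eigenvalues $\mu_1,\dots,\mu_N$. We assume only that their empirical distribution $\nu_N$ converges weakly to a probability measure $\nu$. There are two models.

* **Multiplicative noise:** $C\ge0$ and $S=\sqrt C\,XX^{\top}\sqrt C/T$, where $X$ is $N\times T$ with independent standard Gaussian entries and $N/T\to q\in(0,\infty)$.
* **Additive noise:** $S=C+W$, where $W$ is a GOE matrix with variance $\sigma^2/N>0$ off the diagonal and $2\sigma^2/N$ on it.

The matrix $\tilde S$ is built from the same $C$ and an independent noise of parameter $\tilde q$ or $\tilde\sigma$. Every quantity attached to it carries a tilde. We write $\lambda_i,u_i$ for the eigenvalues and orthonormal eigenvectors of $S$. For $\eta=-\operatorname{Im}z>0$, we set $G(z)=(z-S)^{-1}$ and $g_N(z)=N^{-1}\operatorname{Tr}G(z)$.

We use two classical facts. Both concern eigenvalues only, and they are needed just to state the result.

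1. Almost surely $g_N(z)\to g(z)$, the Stieltjes transform of a deterministic probability measure [14, 15].
2. The function $g$ extends continuously to the real axis, with the origin excluded in the multiplicative model. There $\operatorname{Im}g=\pi\varrho$, where $\varrho$ is the spectral density. The density, and hence $g$, is analytic wherever $\varrho>0$ [16, 17].

Fix two *bulk* points $\lambda,\tilde\lambda$, meaning that $\varrho(\lambda)>0$ and $\tilde\varrho(\tilde\lambda)>0$. In the multiplicative model both points are positive. The scaled squared overlap, averaged over Cauchy windows, is

$$
\Phi_N(z,\tilde z)=\frac{\operatorname{Tr}\big[\operatorname{Im}G(z)\operatorname{Im}\tilde G(\tilde z)\big]}{N\pi^2\varrho(\lambda)\tilde\varrho(\tilde\lambda)}
=\frac{1}{N\pi^2\varrho(\lambda)\tilde\varrho(\tilde\lambda)}\sum_{i,j}\frac{\eta}{|z-\lambda_i|^2}\,\frac{\tilde\eta}{|\tilde z-\tilde\lambda_j|^2}\,\langle u_i,\tilde u_j\rangle^2 . \tag{1}
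$$

The mean squared overlap $N\,\mathbb E\langle u_\lambda,\tilde u_{\tilde\lambda}\rangle^2$ given by the inversion formula of [1] is exactly $\lim_{\eta\to0}\lim_{N\to\infty}\mathbb E\,\Phi_N(\lambda-\mathrm i\eta,\tilde\lambda-\mathrm i\eta)$.

Define

$$
m(z)=q\,g(z)+\frac{1-q}{z},\qquad \zeta(z)=z-\sigma^2g(z). \tag{2}
$$

Let $\omega=m(\lambda)$ in the multiplicative model and $\omega=\zeta(\lambda)$ in the additive one, and put

$$
\begin{aligned}
\alpha&=|\tilde\omega|^2\operatorname{Re}\omega-|\omega|^2\operatorname{Re}\tilde\omega, &\qquad \beta&=|\tilde\omega|^2-|\omega|^2,\\
\gamma&=|\omega-\tilde\omega|^2\,|\omega-\overline{\tilde\omega}|^2, & \delta&=\operatorname{Re}\omega-\operatorname{Re}\tilde\omega .
\end{aligned} \tag{3}
$$

**Theorem.** *(i) For fixed $z,\tilde z$ in the lower half-plane, $\Phi_N(z,\tilde z)$ converges in $L^1$ to a constant. As $z\to\lambda$ and $\tilde z\to\tilde\lambda$, this constant tends to*

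$$
\Phi(\lambda,\tilde\lambda)=\frac{2(\tilde q\lambda-q\tilde\lambda)\,\alpha+(q-\tilde q)\,\beta}{\lambda\tilde\lambda\,\gamma}\qquad\text{(multiplicative noise)}, \tag{4}
$$

$$
\Phi(\lambda,\tilde\lambda)=\frac{2(\tilde\sigma^2\lambda-\sigma^2\tilde\lambda)\,\delta+(\tilde\sigma^2-\sigma^2)\,\beta}{\gamma}\qquad\text{(additive noise)}. \tag{5}
$$

*The denominator vanishes only when the noise parameters agree and $\lambda=\tilde\lambda$. There the formulas hold by continuous extension.*

*(ii) If $z_N\to\lambda$ and $\tilde z_N\to\tilde\lambda$ with $N\eta_N\to\infty$ and $N\tilde\eta_N\to\infty$, then $\Phi_N(z_N,\tilde z_N)\to\Phi(\lambda,\tilde\lambda)$ in probability.*

These are the two main formulas of [1], up to misprints in the terms containing $\beta$, which we identify below.

We shall need one identity among the coefficients (3). Since $\omega^2=2\omega\operatorname{Re}\omega-|\omega|^2$, we have $(\omega-\tilde\omega)(\omega-\overline{\tilde\omega})=\beta+2\delta\omega$. Taking squared moduli and using $\alpha=\beta\operatorname{Re}\omega+\delta|\omega|^2$ gives

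$$
\gamma=\beta^2+4\alpha\delta . \tag{6}
$$

### B. Convolution formula

The noise is orthogonally invariant, so we take $C$ diagonal. Put $h=m$ in the multiplicative model and $h=g$ in the additive one. Each is the Stieltjes transform of a probability measure (for $m$, the limiting spectrum of $X^\top CX/T$). Thus $\operatorname{Im}h>0$ in the lower half-plane and at bulk points. For $\operatorname{Im}z\le0<\operatorname{Im}w$, define respectively

$$
R(z,w,\mu)=\frac1{z(1-\mu w)}\quad(z\ne0),\qquad R(z,w,\mu)=\frac1{z-\sigma^2w-\mu}. \tag{7}
$$

We have $|1-\mu w|\ge\max(\mu,|w|^{-1})\operatorname{Im}w$ and $|z-\sigma^2w-\mu|\ge\sigma^2\operatorname{Im}w$. Hence $R$ is locally bounded and continuous in $(z,w)$, uniformly in $\mu$. Write $R_z(\mu)=R(z,h(z),\mu)$. The next two subsections each begin by proving that, for fixed $z$,

$$
\max_k\,\mathbb E\,|G_{kk}(z)-R_z(\mu_k)|^2\longrightarrow0 . \tag{8}
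$$

We first show that the diagonal is all we need.

Let $A=\operatorname{Im}G(z)$ and $\tilde A=\operatorname{Im}\tilde G(\tilde z)$. These real symmetric matrices are independent, with $0\le A\le1/\eta$ and $0\le\tilde A\le1/\tilde\eta$. Changing the sign of one coordinate preserves $C$ and the law of the noise, hence the law of $A$. For two distinct pairs $k<l$ and $k'<l'$, flip a coordinate that belongs to only one of them. This shows that $\mathbb E[A_{kl}A_{k'l'}]=0$.

The variables $A_{kl}\tilde A_{kl}$, $k<l$, are therefore orthogonal in $L^2$, and

$$
\mathbb E\Big(\frac1N\sum_{k\ne l}A_{kl}\tilde A_{kl}\Big)^2=\frac2{N^2}\sum_{k\ne l}\mathbb E\big[A_{kl}^2\tilde A_{kl}^2\big]\le\frac{2}{N^2\tilde\eta}\sum_k\mathbb E[A_{kk}^2]\;\mathbb E[\tilde A_{kk}] . \tag{9}
$$

The inequality uses $A_{kl}^2\le\frac12(A_{kk}^2+A_{ll}^2)$ and $\sum_l\tilde A_{kl}^2\le\tilde A_{kk}/\tilde\eta$.

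The right side of (9) tends to zero, so only the diagonal contributes to $N^{-1}\operatorname{Tr}A\tilde A$. By (8), this normalized trace converges in $L^1$ to $\int\operatorname{Im}R_z\operatorname{Im}\tilde R_{\tilde z}\,d\nu$. Moreover $R_z\to R_\lambda$ uniformly as $z\to\lambda$. The limit in part (i) therefore exists and equals

$$
\Phi(\lambda,\tilde\lambda)=\int K\tilde K\,d\nu,\qquad K(\mu)=\frac{\operatorname{Im}R_\lambda(\mu)}{\pi\varrho(\lambda)} . \tag{10}
$$

This is the convolution formula. It shows in particular that $\Phi$ is continuous in the bulk.

Averaging (8) over $k$ also gives the usual self-consistent equation, which remains valid at bulk points by continuity:

$$
g(z)=\int R_z\,d\nu . \tag{11}
$$

To evaluate (10) we introduce a second unknown, $\Psi=\int\mu K\tilde K\,d\nu$. Its integrand is bounded in both models.

### C. Multiplicative noise

*The diagonal.* Write $S=YY^\top$, where $Y$ has rows $y_k=\sqrt{\mu_k/T}\,x_k$ and the $x_k\in\mathbb R^T$ are independent standard Gaussian vectors. The matrix $Y^\top Y=\sum_ly_ly_l^\top$ has the same nonzero eigenvalues as $S$, so

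$$
m_N(z):=\frac1T\operatorname{Tr}(z-Y^\top Y)^{-1}=\frac NT\,g_N(z)+\frac{1-N/T}{z}\longrightarrow m(z).
$$

Let $B_k=(z-\sum_{l\ne k}y_ly_l^\top)^{-1}$, which is independent of $x_k$. The identity $zG=I+Y(z-Y^\top Y)^{-1}Y^\top$ and the Sherman–Morrison formula give $zG_{kk}=(1-y_k^\top B_ky_k)^{-1}$. In other words,

$$
G_{kk}=R(z,Q_k,\mu_k),\qquad Q_k=\frac1T\,x_k^\top B_kx_k . \tag{12}
$$

Given $B_k$, the variable $Q_k$ has mean $T^{-1}\operatorname{Tr}B_k$ and variance at most $2/(T\eta^2)$. By eigenvalue interlacing, this mean is within $\pi/(T\eta)$ of $m_N$. Thus $Q_k\to m(z)$ in probability, uniformly in $k$. Since $|G_{kk}|\le1/\eta$, the continuity of $R$ gives (8).

*Elimination of $C$.* Write $m=m(\lambda)$ and

$$
P(\mu)=|1-\mu m|^2=1-2\mu\operatorname{Re}m+\mu^2|m|^2 .
$$

Since $\operatorname{Im}m=\pi q\varrho(\lambda)$, we have $K=q\mu/(\lambda P)$, the kernel of [3]. By (2), Eq. (11) reads

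$$
\lambda-\frac1m=\int\frac{q\mu}{1-\mu m}\,d\nu=\int\frac{q\mu}{P}\,d\nu-\frac1m\int\frac{q|m|^2\mu^2}{P}\,d\nu .
$$

The numbers $1$ and $1/m$ are linearly independent over $\mathbb R$. We may therefore compare coefficients, which yields two sum rules:

$$
\int\frac{q\mu}{P}\,d\nu=\lambda,\qquad\int\frac{q|m|^2\mu^2}{P}\,d\nu=1 . \tag{13}
$$

The two quadratics $P$ and $\tilde P$ satisfy

$$
\tilde P-P=2\delta\mu+\beta\mu^2,\qquad|\tilde m|^2P-|m|^2\tilde P=\beta-2\alpha\mu .
$$

Multiply the first identity by $q\tilde q\mu/(P\tilde P)$ and the second by $q\tilde q\mu^2/(P\tilde P)=\lambda\tilde\lambda K\tilde K$. Integrating with (13), we find

$$
\tilde q\lambda-q\tilde\lambda=\lambda\tilde\lambda\,(2\delta\Phi+\beta\Psi),\qquad q-\tilde q=\lambda\tilde\lambda\,(\beta\Phi-2\alpha\Psi). \tag{14}
$$

Add $2\alpha$ times the first equation to $\beta$ times the second. The unknown $\Psi$ cancels, and by (6) the result is (4).

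If $\gamma=0$, then $m=\tilde m$, since both lie in the upper half-plane. In that case $\alpha=\beta=\delta=0$, and (14) forces $q=\tilde q$ and $\lambda=\tilde\lambda$. The continuity of (10) covers this point. ∎

The arXiv text of [1] has $(\tilde q-q)\beta$ in place of $(q-\tilde q)\beta$. The case $C=I$ decides the sign. There (13) gives $\Phi=1$, $|m|^2=1/\lambda$ and $2\operatorname{Re}m=(\lambda+1-q)/\lambda$. For $q=\lambda=1$ and $\tilde q=\tilde\lambda=2$ we get $\alpha=0$ and $\beta=-1/2$. Formula (4) returns $1$, whereas the printed sign returns $-1$.

### D. Additive noise

*The diagonal.* Let $B_k$ now be the resolvent of $S$ with row and column $k$ deleted. The off-diagonal part of that row is $\sigma x_k/\sqrt N$, with $x_k$ standard Gaussian and independent of $B_k$. Schur's complement formula gives

$$
G_{kk}=R(z,Q_k,\mu_k),\qquad Q_k=\frac1N\,x_k^\top B_kx_k+\frac{W_{kk}}{\sigma^2}. \tag{15}
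$$

Given $B_k$, the variance of $Q_k$ is at most $2(1+\eta^{-2})/N$. By interlacing, its mean is within $\pi/(N\eta)$ of $g_N$. Hence (8) follows as before.

*Elimination of $C$.* Write $\zeta=\zeta(\lambda)$, $P(\mu)=|\zeta-\mu|^2$ and $L(\mu)=2\operatorname{Re}\zeta-\mu$. Since $\operatorname{Im}\zeta=-\pi\sigma^2\varrho(\lambda)$, we have $K=\sigma^2/P$. Eq. (11) reads

$$
\lambda-\zeta=\int(\bar\zeta-\mu)K\,d\nu=\int LK\,d\nu-\zeta\int K\,d\nu .
$$

As $\zeta$ is not real, the sum rules are $\int K\,d\nu=1$ and $\int LK\,d\nu=\lambda$. The two quadratics satisfy

$$
\tilde P-P=\beta+2\delta\mu,\qquad L\tilde P-\tilde LP=2\alpha-\beta\mu .
$$

Multiplying both identities by $K\tilde K$ and integrating gives

$$
\tilde\sigma^2-\sigma^2=\beta\Phi+2\delta\Psi,\qquad\tilde\sigma^2\lambda-\sigma^2\tilde\lambda=2\alpha\Phi-\beta\Psi . \tag{16}
$$

Add $\beta$ times the first equation to $2\delta$ times the second. By (6) the result is (5). If $\gamma=0$, then $\zeta=\tilde\zeta$, and (16) forces $\sigma=\tilde\sigma$ and $\lambda=\tilde\lambda$. This completes the proof of part (i). ∎

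In the notation of [1], the coefficient $\beta^a$ must therefore be read as $|\zeta|^2-|\tilde\zeta|^2$. To check this, take $C=0$ and $\lambda=\tilde\lambda=0$, so that $\zeta=-\mathrm i\sigma$. Formula (5) returns the correct value $1$, whereas the printed expression is negative for $\sigma>\tilde\sigma$. Neither misprint affects the case of equal noise levels.

## III. Application

### A. Self-overlap

The stability test of [1] uses equal noise parameters and $\tilde\lambda\to\lambda$. The self-consistent equation expresses $\lambda$ as a holomorphic function of $\omega$, so $\partial_\lambda\omega\ne0$. Consequently

$$
\gamma\sim4(\operatorname{Im}\omega)^2\,|\partial_\lambda\omega|^2\,(\lambda-\tilde\lambda)^2 .
$$

We also have $\alpha=|\omega\tilde\omega|^2\operatorname{Re}(1/\omega-1/\tilde\omega)$. Since $\Phi$ is continuous, we may pass to the limit in (4) and (5). This gives, respectively, the two expressions of [1]:

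$$
\Phi(\lambda,\lambda)=\frac{q\,|m|^4\,\partial_\lambda\operatorname{Re}(1/m)}{2\lambda^2(\operatorname{Im}m)^2\,|\partial_\lambda m|^2},\qquad
\Phi(\lambda,\lambda)=\frac{\sigma^2\,\partial_\lambda\operatorname{Re}\zeta}{2(\operatorname{Im}\zeta)^2\,|\partial_\lambda\zeta|^2}. \tag{17}
$$

### B. Correlated noises

Suppose that $S=C+W_0+W$ and $\tilde S=C+W_0+\tilde W$, with three independent GOE matrices. Following [1], we absorb $W_0$ into the pure matrix. The spectrum of $C+W_0$ converges almost surely to a deterministic limit, so the theorem applies conditionally on $W_0$. Dominated convergence removes the conditioning. Formula (5) thus holds with $\sigma^2$ and $\tilde\sigma^2$ equal to the variances of the unshared parts $W$ and $\tilde W$.

## IV. Conclusion

The proof explains why the pure matrix drops out. Each one-sample kernel has a quadratic denominator, so the integral of a product of two kernels is determined by two integrals of each. These are exactly the two real numbers fixed by the complex self-consistent equation. The denominator $\gamma$ is the resultant of the two quadratics.

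As in the derivation of [1], the overlaps here are averages over spectral windows, and we make no claim about a single pair of indices. We have also not treated the expression for $\psi$ that [1] indicates for general invariant noise, from which no overlap formula is drawn there.

## Appendix: Self-averaging over narrow slices

We prove part (ii). It suffices to find events $\Omega_N$ that depend only on the eigenvalues of $S$, with $\mathbb P(\Omega_N)\to1$ and

$$
\max_k\,\mathbb E\,\big|\mathbf 1_{\Omega_N}G_{kk}(z_N)-R_\lambda(\mu_k)\big|^2\longrightarrow0 . \tag{A1}
$$

Indeed, $A=\mathbf 1_{\Omega_N}\operatorname{Im}G(z_N)$ and its counterpart $\tilde A$ still satisfy (9), whose right side is then $O(1/(N\tilde\eta_N))$. The diagonal terms converge to (10) as before.

The argument below is the usual descent in $\eta$ from proofs of local laws [18]. We obtain uniqueness from fixed points of holomorphic maps, an idea taken from [19].

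Put $(h_N,n,\kappa)=(m_N,T,q)$ in the multiplicative model and $(g_N,N,1)$ in the additive one. Let $J$ be a compact interval of bulk points with $\lambda$ in its interior, and let $\mathcal Z=J-\mathrm i[0,1]$. Then $h(\mathcal Z)$ is a compact subset of the upper half-plane. Write $d$ for the hyperbolic distance, with metric $|dw|/\operatorname{Im}w$. Let $\mathcal D$ be the compact set of points within distance $2$ of $h(\mathcal Z)$. Below, $z\in\mathcal Z$, the product $N\eta$ is large, and constants do not depend on $z$, $k$ or $N$.

**1. One row.** We claim that

$$
\mathbb E\Big[\big|G_{kk}(z)-R(z,h_N(z),\mu_k)\big|^2\,\mathbf 1_{h_N(z)\in\mathcal D}\Big]\le\frac c{N\eta}. \tag{A2}
$$

Let $b=n^{-1}\operatorname{Tr}B_k$, so that $|b-h_N|\le\pi/(n\eta)$. On the event $h_N\in\mathcal D$ we have $\theta\le\operatorname{Im}b\le1/\theta$ for a fixed $\theta>0$. On the same event, (12), (15) and the bounds following (7) give

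$$
|G_{kk}-R(z,h_N,\mu_k)|\le c\,\frac{|Q_k-b|+\pi/(n\eta)}{\operatorname{Im}Q_k}.
$$

It is enough to bound the second moment of the right side, conditionally on any $B_k$ with $\theta\le\operatorname{Im}b\le1/\theta$.

Let $a_j$ be the eigenvalues of $B_k/n$. Then $Q_k=\sum_ja_j\xi_j^2+e$, where the $\xi_j$ are independent standard Gaussians, and $e$ is either zero or an independent centered real Gaussian of variance $2/N$. Since $B_k$ is a resolvent, $\sum_j|a_j|^2=\operatorname{Im}b/(n\eta)$. Expanding the fourth power therefore gives

$$
\mathbb E|Q_k-b|^4\le c\,(N\eta)^{-2}.
$$

The weights $\operatorname{Im}a_j$ are positive, their sum is at least $\theta$, and each is at most $1/(n\eta)\le\theta/10$. Concavity of the logarithm gives $\prod_j(1+2t\operatorname{Im}a_j)^{-1/2}\le(1+t\theta/5)^{-5}$ for $t\ge0$. Hence

$$
\mathbb E(\operatorname{Im}Q_k)^{-4}=\frac16\int_0^\infty t^3\prod_j(1+2t\operatorname{Im}a_j)^{-1/2}\,dt\le c .
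$$

The Cauchy–Schwarz inequality now yields (A2).

**2. Uniqueness.** Define

$$
\Delta(z,w)=w-\frac{1-\kappa}z-\kappa\int R(z,w,\mu)\,d\nu(\mu),
$$

where the middle term is absent if $\kappa=1$. By (11), $\Delta(z,h(z))=0$ on $\mathcal Z$. In the two models, the zeros of $\Delta(z,\cdot)$ are respectively the fixed points of

$$
w\mapsto\Big(z-q\int\frac{\mu\,d\nu}{1-\mu w}\Big)^{-1},\qquad w\mapsto\int\frac{d\nu}{z-\sigma^2w-\mu}.
$$

Both are holomorphic self-maps of the upper half-plane, even for real $z\in J$. For the first, note that $\nu$ is not concentrated at $0$, since the bulk is nonempty. Neither map is the identity, because both stay bounded as $w\to\mathrm i\infty$. By Schwarz's lemma, $h(z)$ is the only zero.

Fix $\varepsilon\in(0,1]$. By compactness, $|\Delta|$ is bounded away from zero on the part of $\mathcal Z\times\mathcal D$ where $d(w,h(z))\ge\varepsilon$. Let $\Delta_N$ be defined like $\Delta$, with $N/n$ and $\nu_N$ in place of $\kappa$ and $\nu$. By equicontinuity, $\Delta_N\to\Delta$ uniformly on $\mathcal Z\times\mathcal D$. Furthermore,

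$$
\Delta_N(z,h_N)=\frac1n\sum_k\big[G_{kk}-R(z,h_N,\mu_k)\big].
$$

Chebyshev's inequality and (A2) thus give, for large $N$,

$$
\mathbb P\big(h_N(z)\in\mathcal D,\ d(h_N(z),h(z))>\varepsilon\big)\le\frac{c_\varepsilon}{N\eta}. \tag{A3}
$$

**3. Descent.** Set $z^{(j)}=\operatorname{Re}z_N-\mathrm i2^j\eta_N$ for $0\le j\le j_*$, where $2^{j_*}\eta_N\in(\frac12,1]$. Call $j$ *good* if $d(h_N(z^{(j)}),h(z^{(j)}))\le\varepsilon$. The index $j_*$ is good with probability tending to one, because $h_N\to h$ locally uniformly off the real axis.

By the Schwarz–Pick lemma, $d(h_N(z^{(j)}),h_N(z^{(j+1)}))\le\log2$. So if $j+1$ is good, then $h_N(z^{(j)})\in\mathcal D$. Applying (A3) at the largest index that is not good, we find

$$
\mathbb P(0\text{ is not good})\le o(1)+\sum_{j\ge0}\frac{c_\varepsilon}{2^jN\eta_N}\longrightarrow0 .
$$

Hence $h_N(z_N)\to h(\lambda)$ in probability. Take $\Omega_N=\{h_N(z_N)\in\mathcal D\}$. Then (A1) follows from (A2), since $R$ is bounded and continuous on $\mathcal Z\times\mathcal D$, uniformly in $\mu$. ∎

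**Sharp slices.** The Cauchy windows may be replaced by intervals of length $\eta$ centered at $\lambda$ and $\tilde\lambda$, where $\eta\to0$ and $N\eta\to\infty$. Let $M_N$ be the measure that puts mass $\langle u_i,\tilde u_j\rangle^2/(N\eta^2\varrho(\lambda)\tilde\varrho(\tilde\lambda))$ at the point $\eta^{-1}(\lambda_i-\lambda,\tilde\lambda_j-\tilde\lambda)$. For $\operatorname{Im}w<0$, put $p_w(s)=\pi^{-1}\operatorname{Im}\frac1{w-s}$. Part (ii), applied at $\lambda+\eta w$ and $\tilde\lambda+\eta\tilde w$, says that $\int p_w\otimes p_{\tilde w}\,dM_N\to\Phi$ in probability.

After a Cayley transform, the ratios $p_w/p_{-\mathrm i}$ are the Poisson kernels of the disc, whose span is dense among continuous functions on the circle. Any $f\in C_c(\mathbb R^2)$ is therefore within $\varepsilon\,p_{-\mathrm i}\otimes p_{-\mathrm i}$ of a finite combination of the functions $p_w\otimes p_{\tilde w}$. It follows that $\int f\,dM_N\to\Phi\int f$. Approximating an indicator from above and below gives $M_N([-\frac12,\frac12]^2)\to\Phi$.

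The same argument in one variable applies to the convergence $g_N(\lambda+\eta w)\to g(\lambda)$ obtained in step 3. It shows that the slice around $\lambda$ contains $N\eta\varrho(\lambda)(1+o(1))$ eigenvalues, and likewise for $\tilde S$. The plain average of $N\langle u_i,\tilde u_j\rangle^2$ over the two slices thus converges in probability to $\Phi(\lambda,\tilde\lambda)$.
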